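\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\om{\mathbf{\Omega}}
\def\lf{\underline{f}}
\def\uf{\overline{f}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title[Tri-diagonal matrices of linear size]{Tri-diagonal matrices of linear size suffice for randomly perturbed binary optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Lasserre's push-forward hierarchy bounds the minimum of a function from above by the smallest eigenvalue of an $r\times r$ tri-diagonal matrix. On subsets of $\{-1,1\}^n$ its relative error can be of order $n^2/r^2$. We show that noise removes the factor $n^2$. Take any objective on any subset of the hypercube, and add a Gaussian quadratic form of fixed relative size. For each $r\ge Cn$, where $C$ depends only on that size, the relative error is $O(\log^8 n/r^2)$ with probability $1-o(1)$. The proof rests on a new bound, with exponent $2/3$, for the number of near-optimal points. For isotropic Gaussian polynomials without linear term on the hypercube, we also compute the limit of the bound for $r\sim\alpha n$. It reaches the optimum at a threshold $\alpha_*\in(0.22,0.95)$, whereas for a Gaussian linear function it never does. These results concern the size of the matrices, not the cost of computing their entries.
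\end{abstract}
\maketitle

\section{Introduction}

This paper determines how large the tri-diagonal matrices of Lasserre \cite{La} must be for typical binary problems with many variables. These matrices replace a minimization in $n$ variables by an eigenvalue problem whose size $r$ is chosen freely. The conclusion of \cite{La} asks whether a moderate $r$ gives good bounds when $n$ is large, and observes that the method does not provide minimizers. We show that after a small random perturbation, a size proportional to $n$ gives the optimal value of every binary problem very accurately. A slightly larger size gives the minimizer exactly.

\subsection*{Background}
Let $\lambda$ be a probability measure with compact support $\om$, and let $\lf$ and $\uf$ be the extreme values of $f$ on $\om$. The bound of \cite{La} is
\begin{equation}\label{tau}
\tau_r=\min\Big\{\int f\,p(f)^2\,d\lambda:\ \int p(f)^2\,d\lambda=1,\ p\in\R[t],\ \deg p<r\Big\}.
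\end{equation}
It is the smallest eigenvalue of the $r\times r$ Jacobi matrix of the push-forward of $\lambda$ by $f$. (We index by the size of the matrix, which shifts the index of \cite{La} by one.)

For a fixed polynomial, Laurent and Slot \cite{LS} proved $\tau_r-\lf=O(\log^2r/r^2)$ under a geometric condition that excludes the discrete hypercube. On unbounded sets convergence may fail \cite{SW}. For $\om\subset\{-1,1\}^n$ with the uniform measure, two general facts are available. First, $\tau_r=\lf$ once $r$ reaches the number of values of $f$ \cite{La}, which is usually exponential in $n$. Second, the classical analysis of the Lanczos method \cite{Sa} gives the relative error $O(n^2/r^2)$. This is attained (Remark \ref{worst}), and it does not tend to zero when $r=O(n)$. Slot and Laurent \cite{SL} studied levels proportional to $n$ for the multivariate hierarchy, whose matrices then have exponential size.

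\subsection*{Contribution}
We use smoothed analysis in the sense of \cite{SpT}. Let $\om\subset\{-1,1\}^n$ be nonempty and let $f_0:\om\to\R$ be arbitrary. With $\sigma>0$ and independent standard Gaussians $g_{ij}$, put
\begin{equation}\label{model}
f=f_0+\sigma Q,\qquad Q(x)=\frac1{\sqrt n}\sum_{i,j=1}^n g_{ij}x_ix_j,\qquad
\kappa=4+\frac{\max f_0-\min f_0}{\sigma n}.
\end{equation}
Since $Q$ is of order $n$ at most, $1/\kappa$ measures the relative size of the noise. Our contribution has three parts.

\medskip
{\bf I.} \emph{For each $r\ge C\sqrt\kappa\,n$, with probability $1-o(1)$,}
\[
\tau_r-\lf\le C\,\kappa\sigma n\,\frac{\log^8n}{r^2}
\]
(Theorem \ref{main}). At the smallest such $r$ the absolute error is $O(\sigma\log^8n/n)$. If a Gaussian linear term is added as well, the size $\sqrt\kappa\,n\log^5n$ yields the exact minimizer with probability $1-o(1)$ (Corollary \ref{arg}).

\medskip
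{\bf II.} The reason is a property of all perturbed binary problems. \emph{For $0<\varepsilon\le1$, the logarithm of the number of points with $f\le\lf+\varepsilon\sigma n$ has expectation}
\[
O\big(n(\varepsilon\log(e/\varepsilon))^{2/3}+\log^3n\big)
\]
(Theorem \ref{count}). For a Gaussian linear function the exponent is $1/2$, and the argument for I needs an exponent larger than $1/2$. The result is a finite-$n$ upper bound, up to logarithms, matching the $T^2$ law for the entropy at temperature $T$. That law was predicted for the Sherrington--Kirkpatrick (SK) model, $f_0=0$ and $\om=\{-1,1\}^n$, by Thouless, Anderson and Palmer \cite{TAP}. We know of no earlier bound of this kind for general $f_0$ and $\om$.

\medskip
{\bf III.} For isotropic Gaussian polynomials on the hypercube that are linear or have no linear term, we compute $\lim\tau_{\lfloor\alpha n\rfloor}/n$ (Theorem \ref{sharp}). Without a linear term, the limit is optimal exactly when $\alpha\ge\alpha_*$, with $0.22<\alpha_*<0.95$. For a linear function it is never optimal. So in I the size cannot be $o(n)$, and the quadratic noise cannot be replaced by linear noise.

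\medskip
Several tools are borrowed. Revealing random coordinates to reduce correlations is the pinning method of \cite{Mo,RT}, and the selection bound \eqref{select} is of the kind used in \cite{RZ}. Lemma \ref{poly} builds a fast decreasing polynomial in the spirit of \cite{IT}. Limits of Lanczos coefficients were expressed through cumulants by Witte and Bessis \cite{WB}, and through potential theory by Kuijlaars \cite{Ku}. The formula in III is of that type. What is new in III is its proof for these models and the bounds on $\alpha_*$.

\section{Main result}

\subsection{Notation, definitions and preliminary results}
From now on $n\ge2$, $\om\subset\{-1,1\}^n$, and $\lambda$ is uniform on $\om$. The letter $C$ denotes absolute constants that may change from line to line. Logarithms are natural, $H$ is Shannon entropy, and $I(\cdot\,;\cdot)$ is mutual information. Put
\[
N(\delta)=\#\{x\in\om:f(x)\le\lf+\delta\},\qquad
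W(\beta)=\log\sum_{x\in\om}e^{-\beta(f(x)-\lf)}\ge0,
\]
and let $\mu_\beta$ be the probability measure on $\om$ proportional to $e^{-\beta f}$. Then
\begin{equation}\label{NW}
\log N(\delta)\le\beta\delta+W(\beta),\qquad
W(\beta)=\beta\int_\beta^\infty H(\mu_b)\,\frac{db}{b^2}.
\end{equation}
The identity holds because $H(\mu_\beta)=W-\beta W'$ and $W$ is bounded.

\begin{lem}\label{poly}
Let $\Delta>0$ satisfy $\Delta\ge\uf-\lf$, and let $K\ge1$ be an integer. If
\[
r>5\cdot2^K+\sum_{k=1}^K2^k\log N(4^{1-k}\Delta),
\]
then $\tau_r-\lf\le2\cdot4^{-K}\Delta$.
\end{lem}

\begin{proof}
Put $u=(f-\lf)/\Delta$, $N_k=N(4^{1-k}\Delta)$ and $m_k=\lceil2^k(\log N_k+K-k+1)\rceil$. With $\delta=4^{-k}$ and the Chebyshev polynomials $T_m$, let
\[
p_k(u)=T_{m_k}\Big(\frac{1+\delta-2u}{1-\delta}\Big)\Big/\,T_{m_k}\Big(\frac{1+\delta}{1-\delta}\Big).
\]
Then $p_k(0)=1$, $|p_k|\le1$ on $[0,1]$, and $|p_k|\le2\exp(-2m_k2^{-k})$ on $[4^{-k},1]$. The product $p=p_1\cdots p_K$ has degree less than $r$, and $\sum_xp(u(x))^2\ge1$. Grouping the points by the intervals $(4^{-k},4^{1-k}]$ gives
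\[
\frac{\sum_xu(x)\,p(u(x))^2}{\sum_xp(u(x))^2}
\le4^{-K}+\sum_{k=1}^K4^{2-k}e^{-4(K-k+1)}\le2\cdot4^{-K}.\qedhere
\]
\end{proof}

\begin{rem}\label{worst}
With $N\le2^n$ the lemma gives the relative error $O(n^2/r^2)$. This order is attained when $n$ is large and $n\le r\le2^{n/4}$. Put $\delta=(n/20r)^2$. Let $f$ vanish at one vertex, and spread its other values evenly over the $r$ Chebyshev nodes of $[\delta,1]$. Suppose $\deg p<r$ and $\max_{[\delta,1]}p^2=1$. The nodes contribute at least $1/(4r)$ to $\int p(f)^2d\lambda$, and the exceptional vertex at most $2^{-n}e^{n/4}$. Hence $\tau_r\ge\delta/2$.
\end{rem}

\begin{lem}\label{cov}
If $X,Y$ are random variables with values $\pm1$, then
\[
|\mathrm{Cov}(X,Y)|\le\tfrac14\mathrm{Var}(X)\mathrm{Var}(Y)+20\,I(X;Y).
\]
\end{lem}

\begin{proof}
After changing signs, $a=\P(X=1)$ and $b=\P(Y=1)$ are at most $1/2$. Thus $4ab\le\mathrm{Var}(X)\mathrm{Var}(Y)$. Write $\P(X=Y=1)=(\sqrt{ab}+\delta)^2$ with $\sqrt{ab}+\delta\ge0$. Relative entropy dominates the squared Hellinger distance, so $\delta^2\le I(X;Y)$. Finally,
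$|\mathrm{Cov}(X,Y)|=4|2\delta\sqrt{ab}+\delta^2|\le ab+20\delta^2$.
\end{proof}

\subsection{Counting near-optimal points}

\begin{thm}\label{count}
Let $f$ be as in \eqref{model}, with arbitrary $\om$ and $f_0$. If $\sigma\beta\ge1$, then
\begin{equation}\label{entropy}
\max\{\E H(\mu_\beta),\,\E W(\beta)\}\le C\Big(\log^3n+n\,\frac{\log^2(e\sigma\beta)}{(\sigma\beta)^2}\Big).
\end{equation}
Consequently, for $0<\varepsilon\le1$,
\[
\E\log N(\varepsilon\sigma n)\le C\big(\log^3n+n(\varepsilon\log(e/\varepsilon))^{2/3}\big).
\]
\end{thm}

\begin{proof}
Rescale so that $\sigma=1$. It suffices to bound $\E H(\mu_\beta)$. The other two claims then follow from \eqref{NW}, the last one with $\beta^3=\log^2(e/\varepsilon)/\varepsilon$.

\emph{Step 1: revealing coordinates.}
Give the coordinates independent exponential clocks of rate one, independent of $g$. Let $S_t$ be the set of those that have rung by time $t$. Draw $x^1$ from $\mu=\mu_\beta$, independently of the clocks. Let $\mu^t$ be $\mu$ conditioned on $x_{S_t}=x^1_{S_t}$, and let $\Sigma$ be its covariance matrix. Define
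\[
\eta(t)=\sum_j\E\,H(x_j\mid x_{S_t}),
\]
where the entropy is computed under $\mu$ for fixed $g$ and $S_t$. Every set function $\varphi$ satisfies
$\frac d{dt}\E\varphi(S_t)=\sum_i\E[\varphi(S_t\cup\{i\})-\varphi(S_t)]$. Therefore
\[
\frac d{dt}\E H(x_{S_t})=\eta(t),\qquad
\eta'(t)=-\sum_{i,j}\E\,I(x_i;x_j\mid x_{S_t}).
\]
The terms $i=j$ show that $\eta'\le-\eta$. Hence
\begin{equation}\label{area}
\E H(\mu)=\int_0^\infty\eta(t)\,dt\le\int_0^1\eta(t)\,dt+\eta(1).
\end{equation}
Applying Lemma \ref{cov} under $\mu^t$ gives
\begin{equation}\label{corr}
\E\sum_{i,j}|\Sigma_{ij}|\le\tfrac14\E(\tr\Sigma)^2-20\,\eta'(t).
\end{equation}

\emph{Step 2: integration by parts.}
Fix $t$. Given $\mathcal F=(g,S_t,x^1_{S_t})$, the point $x^1$ has law $\mu^t$. Draw $x^2,x^3$ from $\mu^t$ and $x^4$ from $\mu$, so that the four points are independent given $\mathcal F$. Put
\[
v=\tfrac12(x^1-x^2)\in\{0,\pm1\}^n,\qquad D=\|v\|^2.
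\]
Then $v\cdot x^1=-v\cdot x^2=D$ and $\E[vv^T\mid\mathcal F]=\Sigma/2$.

Given $g$ and $S=S_t$, a pair $(x^1,x^2)$ that agrees on $S$ has probability
\[
P=\frac{e^{-\beta f(x^1)}\,e^{-\beta f(x^2)}}{Z\,Z'},\qquad
Z=\sum_{x\in\om}e^{-\beta f(x)},\qquad Z'=\sum_{x\in\om,\ x_S=x^1_S}e^{-\beta f(x)}.
\]
Thus
\[
\frac{\partial\log P}{\partial g_{ij}}=-\frac\beta{\sqrt n}\Big(x^1_ix^1_j+x^2_ix^2_j-\int x_ix_j\,d\mu^t-\int x_ix_j\,d\mu\Big),
\]
and Gaussian integration by parts gives
\[
\E\,Q(v)=-\frac\beta n\,\E\big[2D^2-(v\cdot x^3)^2-(v\cdot x^4)^2\big].
\]
Given $\mathcal F$, each of the last two squares has mean at most $\frac12\sum_{i,j}|\Sigma_{ij}|$. Also $\frac14\E(\tr\Sigma)^2\le\E D^2$, by Jensen's inequality. So \eqref{corr} yields
\begin{equation}\label{ibp}
\E D^2\le-20\,\eta'(t)+\frac n\beta\,\E|Q(v)|.
\end{equation}

\emph{Step 3: a sparse vector cannot make $Q$ large.}
For fixed $w\ne0$, the variable $Y_w=\sqrt n\,Q(w)/\|w\|^2$ is standard Gaussian. Put $Y_0=0$, and let $\pi$ be the unconditional law of $v$. By Jensen's inequality,
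\begin{equation}\label{select}
\tfrac14\E Y_v^2-H(\pi)\le\log\E\big[\pi(v)e^{Y_v^2/4}\big]\le\log\sum_w\pi(w)\,\E e^{Y_w^2/4}\le\log\sqrt2 .
\end{equation}
Let $d=\E D$ and $L(u)=u\log(2en/u)$, which increases on $[0,n]$. The entropy of $v_i$ is at most $\pi_i\log(2e/\pi_i)$, where $\pi_i=\P(v_i\ne0)$. Subadditivity and concavity give $H(\pi)\le L(d)$. Under $\mu^t$, the rarer value of $x_i$ has probability at most $\P(v_i\ne0\mid\mathcal F)$, so the same argument gives
\begin{equation}\label{etad}
\eta(t)\le L(d).
\end{equation}
Now $\frac n\beta|Q(v)|\le\frac12D^2+\frac n{2\beta^2}Y_v^2$. Combining this with \eqref{ibp} and \eqref{select},
\begin{equation}\label{key}
d^2\le\E D^2\le-40\,\eta'(t)+\frac n{\beta^2}\big(4L(d)+2\big).
\end{equation}

\emph{Step 4: a differential inequality.}
Put
\[
d_0=\max\{1,\,24n\beta^{-2}\log(e\beta)\},\qquad
\eta_0=\log(2en)+48n\beta^{-2}\log^2(e\beta).
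\]
Then $L(\min\{d_0,n\})\le\eta_0$. Suppose that $\eta(t)>\eta_0$. By \eqref{etad} we have $d>d_0$, hence $1\le L(d)\le2d\log(e\beta)$. The last term of \eqref{key} is then at most $d^2/2$. Using \eqref{etad} again,
\[
-\eta'(t)\ge\frac{d^2}{80}\ge\frac{\eta(t)^2}{80\log^2(2en)}.
\]
Since $\eta$ is nonincreasing, this inequality holds on all of $[0,t]$, and so $\eta(t)\le80\log^2(2en)/t$. In every case, therefore,
\[
\eta(t)\le\eta_0+\min\{n,\ 80\log^2(2en)/t\}.
\]
Inserting this in \eqref{area} proves the theorem.
\end{proof}

\subsection{Main result}

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. Let $f$ and $\kappa$ be as in \eqref{model}, with arbitrary $\om$ and $f_0$. For each $r\ge C\sqrt\kappa\,n$ and each $\theta\in(0,1)$,
\[
\P\Big(\tau_r-\lf>C\,\kappa\sigma n\,\frac{\log^6n}{\theta^2r^2}\Big)\le\theta+Cn^{-1/20}.
\]
\end{thm}

The statement in the introduction is the case $\theta=1/\log n$.

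\begin{proof}
Take $\sigma=1$ and $\Delta=\kappa n$. Each $Q(x)$ has variance $n$. So outside an event of probability $e^{-n}$ we have $\max|Q|\le2n$, and hence $\uf-\lf\le\Delta$.

We estimate the sum in Lemma \ref{poly}. Put $\varepsilon_k=4^{1-k}\kappa$, so that $2^k=2\sqrt{\kappa/\varepsilon_k}$. The terms with $\varepsilon_k>1$ contribute at most $4\sqrt\kappa\,n$, because $\log N\le n$. For $\varepsilon_k\le1$, let $W_k=W(\varepsilon_k^{-2/5})$. By \eqref{NW} and Theorem \ref{count},
\[
\log N(\varepsilon_kn)\le n\varepsilon_k^{3/5}+W_k,\qquad
\E W_k\le C(\log^3n+n\varepsilon_k^{3/5}).
\]
As $\sum_{\varepsilon_k\le1}2^k\varepsilon_k^{3/5}\le C\sqrt\kappa$, the right side of the condition in Lemma \ref{poly} is at most
\[
C_1\sqrt\kappa\,n+C_12^K\log^3n+Y,\qquad
Y=\sum_{k\le K,\ \varepsilon_k\le1}2^k(W_k-\E W_k)_+,
\]
for an absolute constant $C_1$.

The function $g\mapsto W(\beta)$ is nonnegative and $2\beta\sqrt n$-Lipschitz. By the Gaussian Poincar\'e inequality,
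$\E(W_k-\E W_k)_+\le\min\{\E W_k,\,2\sqrt n\,\varepsilon_k^{-2/5}\}$. Splitting the sum at $\varepsilon_k=n^{-1/2}$ gives
\[
\E Y\le C2^K\log^3n+C\sqrt\kappa\sum_k\min\{n\varepsilon_k^{1/10},\sqrt n\,\varepsilon_k^{-9/10}\}
\le C\big(2^K\log^3n+\sqrt\kappa\,n^{19/20}\big).
\]
Let $K$ be the largest integer with $2^K\le\theta r/(C_2\log^3n)$, where $C_2$ is a large absolute constant. If $K<1$, the claimed error bound exceeds $\Delta$ and there is nothing to prove. Otherwise, for $r\ge4C_1\sqrt\kappa\,n$, the two deterministic terms sum to at most $r/2$. Markov's inequality gives $\P(Y\ge r/2)\le\theta+Cn^{-1/20}$. Lemma \ref{poly} concludes the proof.
\end{proof}

\begin{cor}\label{arg}
Add to $f$ the term $\sigma\sum_ig_ix_i$, with further independent standard Gaussians $g_i$. Let $r\ge\sqrt\kappa\,n\log^5n$, and let $p$ be optimal in \eqref{tau}. With probability $1-O(1/\log n)$, the minimizer $x^*$ is unique and carries mass $1-O(1/\log n)$ under $p(f)^2d\lambda$. On this event, for large $n$,
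\[
x^*_i=\operatorname{sign}\int x_i\,p(f)^2\,d\lambda,\qquad i=1,\dots,n.
\]
\end{cor}

\begin{proof}
Except with exponentially small probability, $\sum|g_i|\le n$. Absorbing the linear term into $f_0$ then increases $\kappa$ by at most $2$. Theorem \ref{main} with $\theta=1/\log n$ gives $\tau_r-\lf\le C\sigma/(n\log^2n)$.

Next we use the usual isolation argument \cite{BV}. If both values of $x_i$ occur in $\om$, then $\min_{x_i=1}f-\min_{x_i=-1}f$ equals $2\sigma g_i$ plus a variable independent of $g_i$. So the best two points have values within $\gamma$ of each other with probability at most $n\gamma/\sigma$. Take $\gamma=\sigma/(n\log n)$. Outside that event, the mass away from $x^*$ is at most $(\tau_r-\lf)/\gamma$.
\end{proof}

\subsection{A sharp threshold for Gaussian polynomials}
Now let $\om=\{-1,1\}^n$. Fix a degree $k_0$ and coefficients with $\sum_kc_k^2=1$, and put
\begin{equation}\label{pspin}
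f(x)=\sum_{k=1}^{k_0}\frac{c_k}{n^{(k-1)/2}}\sum_{i_1,\dots,i_k}g_{i_1\dots i_k}\,x_{i_1}\cdots x_{i_k},
\end{equation}
with independent standard Gaussians. The covariance is $n\,\xi(x\cdot y/n)$, where $\xi(t)=\sum_kc_k^2t^k$. We assume that $c_1=0$ or $c_1=1$. The limit
\[
\Phi(\beta)=\lim_{n\to\infty}\frac1n\log\int e^{\beta f}d\lambda
\]
exists almost surely, and is nonrandom, even, convex and differentiable. For $c_1=0$ see \cite[Chapters 1 and 3]{Pa}. For $c_1=1$ it equals $\E\log\cosh(\beta g)$, with $g$ standard Gaussian. Moreover $\lf/n\to-E_*$, where $E_*=\lim_{\beta\to\infty}\Phi'(\beta)\in(0,\sqrt{2\log2}\,]$. Define
\[
A(t)=\frac1\pi\int_0^\infty\sqrt{\big(t^2-\Phi'(\beta)^2\big)_+}\;d\beta\quad(0\le t\le E_*),\qquad\alpha_*=A(E_*).
\]
The function $A$ increases continuously and strictly from $0$ to $\alpha_*\le\infty$.

\begin{thm}\label{sharp}
Let $f$ be as in \eqref{pspin}, with $c_1\in\{0,1\}$. For every $\alpha>0$, almost surely,
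\[
\tau_{\lfloor\alpha n\rfloor}/n\to-t_\alpha,\qquad\text{where }A(t_\alpha)=\min\{\alpha,\alpha_*\}.
\]
In particular the limit is the optimum $-E_*$ if and only if $\alpha\ge\alpha_*$. If $c_1=0$, then $(\log2)/\pi\le\alpha_*<0.95$. If $c_1=1$, then $\alpha_*=\infty$.
\end{thm}

\begin{proof}
\emph{The equilibrium measure.}
Let $\nu_n$ be the push-forward of $\lambda$ by $f/n$. Almost surely it is eventually supported in $[-2,2]$. By the G\"artner--Ellis theorem \cite{DZ}, it satisfies a large deviation principle with speed $n$ and rate
\[
J(t)=\sup_\beta\,(\beta t-\Phi(\beta))=\int_0^\infty(|t|-\Phi'(\beta))_+\,d\beta.
\]
This function is even, convex, continuous and at most $\log2$ on $[-E_*,E_*]$. It is infinite elsewhere.

We use the following facts on equilibrium measures in a continuous, even, convex field \cite[Chapters I and IV]{ST}. There are a measure $\rho$ of mass $\alpha$ and a constant $\ell$ such that:
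\begin{itemize}
\item the support of $\rho$ is an interval $K=[-t_\alpha,t_\alpha]\subset[-E_*,E_*]$;
\item the potential $U(z)=\int\log|z-t|\,d\rho(t)$ is continuous on $\mathbb C$;
\item $2U-J\le\ell$ on $\R$, with equality on $K$;
\item $t_\alpha$ maximizes $2\alpha\log t-\frac1\pi\int_0^\pi J(t\cos\theta)\,d\theta$ over $(0,E_*]$.
\end{itemize}
The derivative of the last function is $2(\alpha-A(t))/t$, which identifies $t_\alpha$. Also, $2U-J$ is strictly concave on each component of $[-E_*,E_*]\setminus K$. Hence $2U-J<\ell$ on $\R\setminus K$.

\emph{The limit.}
Put $r=\lfloor\alpha n\rfloor$ and $\|p\|^2=\int p^2d\nu_n$. Apply Lemma \ref{BM} on $K$, and then the maximum principle to $\log|p|-nU$ outside $K$. Uniformly for $\deg p\le r$ and $z\in\mathbb C$, we get
\begin{equation}\label{BW}
|p(z)|^2\le e^{n(2U(z)-\ell)+o(n)}\,\|p\|^2.
\end{equation}
By Varadhan's lemma, only an exponentially small part of $\|p\|^2$ comes from outside a fixed neighbourhood of $K$. So \eqref{tau} gives $\liminf\tau_r/n\ge-t_\alpha$.

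For the converse, let $\pi_r$ be the monic orthogonal polynomial of degree $r$ for $\nu_n$. Its smallest root is $\tau_r/n$. Choose monic polynomials $p_r$ of degree $r$ with roots in $K$, whose root counting measures, divided by $n$, tend to $\rho$. Since $U$ is continuous, $|p_r|\le e^{nU+o(n)}$ on $[-2,2]$. Varadhan's lemma gives $\|\pi_r\|^2\le\|p_r\|^2\le e^{n\ell+o(n)}$. By \eqref{BW}, $|\pi_r|\le e^{nU+o(n)}$ on $\mathbb C$.

Let $\rho'$ be a limit point of the root counting measures of $\pi_r$, divided by $n$. Outside $[-2,2]$, its potential minus $U$ is harmonic, nonpositive and zero at infinity. It therefore vanishes, and $\rho'=\rho$. Hence $\limsup\tau_r/n\le-t_\alpha$.

\emph{The threshold.}
Put $u=E_*-\Phi'\ge0$. If $c_1=1$, then $u(\beta)=\E[|g|(1-\tanh\beta|g|)]$ is asymptotic to a positive multiple of $\beta^{-2}$. So $\int^\infty\sqrt u=\infty$ and $\alpha_*=\infty$.

Let $c_1=0$ and $F=\Phi+\log2$. Lemma \ref{parisi} says that $(F/\beta)'\ge-1/(2\beta^4)$. Since $F/\beta\to E_*$ and $F\ge\beta E_*$,
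\[
T(\beta):=\int_\beta^\infty u=F(\beta)-\beta E_*\le\frac1{6\beta^2}.
\]
Thus $\pi\alpha_*\ge\int_0^\infty u=\log2$. By the Cauchy--Schwarz inequality and an integration by parts,
\[
\Big(\int_1^\infty\!\sqrt u\Big)^2\le2\int_1^\infty\!\beta^{3/2}u\,d\beta
=2T(1)+3\int_1^\infty\!\beta^{1/2}T\,d\beta\le\frac43 .
\]
As $E_*^2-\Phi'^2\le2E_*u$ and $E_*<1.18$, we obtain $\pi\alpha_*\le E_*+\sqrt{8E_*/3}<0.95\pi$.
\end{proof}

\subsection*{Discussion}
A polynomial \eqref{pspin} almost surely takes at least $2^{n-1}$ values. Finite convergence in the sense of \cite{La} therefore needs a matrix of at least that size. When $c_1=0$, the $n\times n$ matrix already has relative error $o(1)$. A Gaussian linear function is trivial to minimize, yet it is harder for the hierarchy. Its many nearly free coordinates produce many near-optimal points. Theorem \ref{count} shows that random interactions suppress such points.

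\section{Appendix}

\begin{lem}\label{BM}
In the setting of Theorem \ref{sharp}, let $K\subset[-E_*,E_*]$ be a compact interval of positive length. Almost surely, uniformly over real polynomials of degree at most $\alpha n$,
\[
\max_K\,p^2e^{-nJ}\le e^{o(n)}\int p^2\,d\nu_n.
\]
\end{lem}

\begin{proof}
\emph{Neighbouring values.}
Let $x^{(i)}$ be $x$ with coordinate $i$ flipped, and put $D_i=f(x^{(i)})-f(x)$. For $n\ge4$, the $D_i$ have variance at most $4k_0$ and a common nonnegative covariance. The variance exceeds the covariance by $n(1-\xi(1-4/n))\ge4$. So, up to a common shift, they are independent Gaussians of variance at least $4$.

Suppose that no $n/2$ of them are pairwise at distance at least $n^{-2}$. Then there is a set of $\lfloor n/2\rfloor$ indices such that every other $D_i$ is within $n^{-2}$ of one with index in that set. This has probability at most $2^nn^{-n/2}$. Take a union bound over $x$ and apply the Borel--Cantelli lemma. Almost surely, for large $n$ and every $x$, all $|D_i|$ are at most $n^{3/5}$ and at least $n/2$ of the $D_i$ are $n^{-2}$-separated.

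\emph{Heavy cells.}
Cut $\R$ into half-open cells of length $n^{-3}$. Given $t$, let $B$ be the set of $x$ with $f(x)\le nt<f(x^{(i)})$ for some $i$. The Poincar\'e inequality on the hypercube gives
\[
\lambda(B)\ge n^{-1}\,\nu_n((-\infty,t])\,\nu_n((t,\infty)).
\]
By the large deviation principle this is at least $e^{-nJ(t)-o(n)}$, uniformly on compact subsets of $(-E_*,E_*)$.

For $x\in B$, the numbers $f(x^{(i)})/n$ occupy at least $n/2$ cells inside the window $[t-n^{-1/3},t+n^{-1/3}]$. This window has at most $n^3$ cells. So at least $n/4$ cells are occupied for a fraction at least $1/(4n^2)$ of the points of $B$. Each such cell has $\nu_n$-mass at least $\lambda(B)/(4n^3)\ge e^{-nJ(t)-o(n)}$. Call these cells heavy.

\emph{Interpolation.}
Fix $\epsilon>0$ and a polynomial $w$ with $|\log w^2+J|\le\epsilon$ on $K$. Then $P=pw^n$ has degree less than some integer $m\asymp n$. By the Bernstein--Walsh inequality, there is a compact interval $K'$ in the interior of $K$ with $\max_K|P|\le e^{\epsilon n}\max_{K'}|P|$ for all such $P$.

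An interval of length $u$ contains $O(m\sqrt u+1)$ of the $m$ Chebyshev nodes of $K'$. Each window thus meets the windows of only $O(n^{5/6})$ nodes. So we can greedily choose one heavy cell in the window of each node, no two equal or adjacent. In the $j$th chosen cell, pick $y_j$ where $p^2$ is at most its $\nu_n$-average over the cell. For large $n$ we have $P(y_j)^2\le e^{3\epsilon n}\int p^2d\nu_n$.

The $y_j$ are $n^{-3}$-separated, and their empirical measure tends to the arcsine law of $K'$. The potential of that law is constant on $K'$, with value $\log\operatorname{cap}K'$. For fixed $\delta>0$, uniformly in $j$,
\[
\frac1m\sum_{k\ne j}\log^+\frac\delta{|y_j-y_k|}
=O\Big(\int_{n^{-3}}^\delta\sqrt{u+n^{-1/3}}\;\frac{du}u\Big)=O(\sqrt\delta)+o(1).
\]
Truncate the logarithm at $\delta$, let $n\to\infty$, and then let $\delta\to0$. Uniformly in $j$ and $t\in K'$, we obtain
\[
\prod_{k\ne j}|t-y_k|\le e^{o(n)}(\operatorname{cap}K')^m,\qquad
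\prod_{k\ne j}|y_j-y_k|\ge e^{-o(n)}(\operatorname{cap}K')^m.
\]
Lagrange interpolation gives $\max_{K'}|P|\le e^{o(n)}\max_j|P(y_j)|$. Altogether, $\max_Kp^2e^{-nJ}\le e^{7\epsilon n}\int p^2d\nu_n$ for large $n$.
\end{proof}

The next lemma is a form of Theorem \ref{count} with an explicit constant and no logarithms, valid in the limit for the models \eqref{pspin}.

\begin{lem}\label{parisi}
If $c_1=0$ and $F=\Phi+\log2$, then $F(\beta)-\beta F'(\beta)\le1/(2\beta^2)$ for all $\beta>0$.
\end{lem}

\begin{proof}
We first recall the Parisi formula \cite{Pa,JT}. Put $\zeta=\beta^2\xi''$. For a distribution function $m$ on $[0,1]$, let $\phi$ solve
\[
\phi_t=-\tfrac\zeta2(\phi_{xx}+m\phi_x^2),\qquad\phi(1,x)=\log(2\cosh x).
\]
Then $F(\beta)$ is the minimum over $m$ of $\phi(0,0)-\frac12\int_0^1t\zeta m\,dt$. The solution is even and convex in $x$, has bounded $x$-derivatives, and It\^o's formula applies to it \cite{JT}.

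Fix a minimizer $m$, and let $q$ be the largest point of the support of $dm$. Then $\phi(q,x)=\log(2\cosh x)+\frac12\int_q^1\zeta$. Let $X_0=0$ and $dX=\zeta m\phi_x\,dt+\sqrt\zeta\,dB$, with $B$ a Brownian motion. The optimality condition \cite[Theorem 5]{AC} is $\E\phi_x(q,X_q)^2=q$, that is,
\begin{equation}\label{stat}
\E\sech^2X_q=1-q.
\end{equation}

\emph{A trial function.}
Put $h(x)=\log(2\cosh x)-x\tanh x$, which is positive and bounded. For $0<a<1$, use $\min\{m/a,1\}$ in the Parisi formula at $a\beta$, and let $\tilde\phi$ be the corresponding solution. The function $\psi(t,x)=\tilde\phi(t,ax)/a$ solves the equation of $\phi$ with $m_a=\min\{m,a\}$ in place of $m$. Hence, with $V=\psi-\phi$,
\[
\frac{F(a\beta)}a-F(\beta)\le V(0,0)+\frac12\int_0^1t\zeta\,(m-a)_+\,dt,
\]
\[
V(q,x)=\int_a^1\frac{h(bx)}{b^2}\,db-\frac{1-a}2\int_q^1\zeta .
\]
The process $e^{V(t,X_t)}$ has drift $e^V\frac\zeta2[(m-m_a)\psi_x^2+(1-m)V_x^2]\ge0$. So $V(0,0)\le\log\E e^{V(q,X_q)}$. Divide by $1-a$ and let $a\uparrow1$. Since $m<1$ on $[0,q)$, we get
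\begin{equation}\label{sbound}
F-\beta F'\le\E h(X_q)-\frac{\beta^2}2\int_q^1(1-t)\xi''(t)\,dt\le\E h(X_q)-\frac{\beta^2}2(1-q)^2.
\end{equation}
The last step uses $\xi(1)=1$ and $1-q^k-k(1-q)q^{k-1}\ge(1-q)^2$ for $k\ge2$.

\emph{The law of $X_q$.}
We claim that $\E h(X_q)\le\E\sech^2X_q$. This is clear if $q=0$. Otherwise put $M_t=\int_0^t\sqrt\zeta\,dB$. By the formulas of Girsanov and It\^o, the law of $X$ on $[0,q]$ has density
\[
\exp\Big(\phi(q,M_q)-\int_{[0,q]}\phi(t,M_t)\,dm(t)\Big)
\]
with respect to the law of $M$. Given $M_q=x$, the path is a linear function of $x$ plus an independent Gaussian bridge. Apply Pr\'ekopa's theorem, after approximating $dm$ by finitely supported measures. It shows that $X_q$ has density $\gamma(x)\cosh x$ with $\gamma$ even and log-concave, hence nonincreasing in $|x|$. It therefore suffices to check that, for $y>0$,
\[
\int_0^y(h(x)-\sech^2x)\cosh x\,dx=\sinh y\,\Big(h(y)-\frac{2y}{\sinh2y}\Big)\le0.
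\]
With $z=e^{-2y}$, the last bracket equals $\log(1+z)-2yz/(1-z)$. This is nonpositive because $2y\ge1-z$, and the claim follows.

By \eqref{stat} and \eqref{sbound}, $F-\beta F'\le(1-q)-\frac{\beta^2}2(1-q)^2\le1/(2\beta^2)$.
\end{proof}

\section{Conclusion}

For binary problems perturbed by a Gaussian quadratic form of fixed relative size, the tri-diagonal hierarchy converges at the rate $1/r^2$ once $r$ exceeds a multiple of $n$. The dimension then enters the relative error only through logarithms. The SK model shows that a size proportional to $n$ is necessary.

These theorems do not give a polynomial-time algorithm. The matrix of size $r$ requires the integrals $\int f^kd\lambda$ for $k<2r$, and Corollary \ref{arg} also requires $\int x_if^kd\lambda$. No efficient method for them is known in general. We have also not proved that the exponent $2/3$ in Theorem \ref{count} is optimal, although the prediction of \cite{TAP} says that it is, and we do not know which of the logarithms can be removed.

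\end{document}
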